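# Size and Frequency of the Duality Gap in Code Design for Radar STAP

Claude

*Autonomous unpublished manuscript*

**Abstract**—De Maio *et al.* design codes for radar space-time adaptive processing (STAP) by maximizing the signal-to-interference-plus-noise ratio (SINR) under an energy constraint, two Doppler accuracy constraints, and a similarity constraint $\|\mathbf c-\mathbf c_0\|^2\le\epsilon$. Their semidefinite relaxation is exact outside one unresolved subcase. We determine how much that subcase can cost. If $\mathbf c_0$ meets the accuracy constraints, the relaxed optimum is at most $(3-\epsilon)^2$ times the true one, and a deterministic rounding achieves this guarantee. Over unrestricted disturbance covariances the factor is sharp, given at least four pulses, two channels, and two nonzero entries in $\mathbf c_0$. A more general sharp factor covers every strictly feasible instance. We then study how often a gap occurs. The original random-threshold experiment met the subcase in under 0.1% of the trials. For every constant-modulus reference code of length $N\ge11$, we construct a covariance for which the probability exceeds $1/3$. For unstructured, independent Gaussian Hermitian data, it is asymptotic to $\pi/(192N)$.

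**Index Terms**—Approximation ratio, duality gap, random matrices, semidefinite programming relaxation, space-time adaptive processing (STAP), waveform design.

## I. INTRODUCTION

Radar codes are often optimized within a neighborhood of a reference sequence whose ambiguity function is already satisfactory. With one Doppler accuracy constraint, this nonconvex problem is solved exactly by a semidefinite program (SDP) and a rank-one decomposition [2], [3].

In [1], De Maio *et al.* extend the method to STAP, which has two accuracy constraints. Using [3] and [4], they recover an optimal code unless the SDP solution has rank two and all its inequalities are tight. For this situation, their *subcase 3.2*, they give two procedures that produce feasible codes, and they report that it is rare.

In [5], Ai, Liang, and Yuan give a necessary and sufficient test for a gap with four complex homogeneous constraints. The test does not quantify its size or probability. Problems with a fixed number of quadratic constraints can also be solved to prescribed accuracy in polynomial time by algebraic methods [6], but this does not bound the error of the SDP.

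The data-independent approximation bounds of He *et al.* [7] allow one indefinite constraint, and their examples show that no such bound exists in general with several. In their normal form, the STAP problem can have three. The rounding closest to ours is that of Tseng [8], who moves the components of a rank-one decomposition toward an interior point of convex constraints. Here the constraints are nonconvex, so feasibility along the way needs another argument.

Regions of SDP exactness are studied in [9], elliptic faces of joint numerical ranges in [10], and the solution rank of SDPs with entirely Gaussian data in [11]. The last model has neither the energy constraint nor the rank-one similarity constraint.

In this paper, we find the exact worst-case ratio between the relaxed and true optima and give an algorithm that achieves it. The matching examples obey the STAP model of [1]. They also show that each of the two procedures in [1] can lose an unbounded factor. We then prove that the gap is frequent for suitable covariances, and compute its asymptotic probability for unstructured Gaussian data.

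Section II states the problem. Sections III and IV treat the size and the occurrence of the gap, and Section V concludes. Proofs are in the Appendix.

### A. Notation

Vectors and matrices are boldface. The symbols $(\cdot)^*$, $(\cdot)^\dagger$, and $\otimes$ denote conjugation, conjugate transposition, and the Kronecker product. A *density matrix* is a positive semidefinite matrix of unit trace. We write $v(\cdot)$ for an optimal value. The index $l$ ranges over $\{t,s\}$.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

Consider $N$ pulses and $M\ge2$ channels. The steering vectors $\mathbf p_t\in\mathbb C^N$ and $\mathbf p_s\in\mathbb C^M$ have entries $e^{j2\pi nf_t}/\sqrt N$ and $e^{j2\pi nf_s}/\sqrt M$, with $n$ starting at zero. Let $\mathbf M\succ\mathbf 0$ be the inverse disturbance covariance, and put

$$\mathbf V=\operatorname{diag}(\mathbf p_t)\otimes\mathbf p_s,\qquad \mathbf V_s=\operatorname{diag}(\mathbf p_t)\otimes\frac{\partial\mathbf p_s}{\partial f_s},\qquad \mathbf D=\operatorname{diag}(0,\dots,N-1).$$

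The SINR and accuracy matrices of [1] are

$$\mathbf R=\mathbf V^\dagger\mathbf M\mathbf V,\qquad \mathbf R_t=4\pi^2\mathbf D\mathbf R\mathbf D,\qquad \mathbf R_s=\mathbf V_s^\dagger\mathbf M\mathbf V_s.\tag{1}$$

Data of this form, with positive thresholds $\delta_t,\delta_s$, are called a *STAP instance*.

*Lemma I:* For any $f_t,f_s$, every pair $\mathbf R,\mathbf R_s\succ\mathbf 0$ arises from some $\mathbf M\succ\mathbf 0$.

*Proof:* See Appendix A.

Fix a unit reference code $\mathbf c_0$ and $0<\epsilon<2$. Let $\mathbf C_0=\mathbf c_0\mathbf c_0^\dagger$ and $\delta_\epsilon=(1-\epsilon/2)^2$. Up to a final phase rotation of the code [1, Lemma II], the design problem is

$$\text{QP}\ \begin{cases}\text{maximize}&\mathbf c^\dagger\mathbf R\mathbf c\\ \text{subject to}&\|\mathbf c\|=1,\quad \mathbf c^\dagger\mathbf R_l\mathbf c\ge\delta_l,\quad|\mathbf c_0^\dagger\mathbf c|^2\ge\delta_\epsilon.\end{cases}$$

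Its relaxation, named as in [1], is

$$\text{REQP}\ \begin{cases}\text{maximize}&\operatorname{tr}(\mathbf C\mathbf R)\\ \text{subject to}&\mathbf C\succeq\mathbf 0,\quad\operatorname{tr}\mathbf C=1,\quad\operatorname{tr}(\mathbf C\mathbf R_l)\ge\delta_l,\quad\operatorname{tr}(\mathbf C\mathbf C_0)\ge\delta_\epsilon.\end{cases}$$

We say that there is a *gap* if QP is strictly feasible and $v(\text{QP})<v(\text{REQP})$. By [1, Theorems I and II], every optimal solution of REQP then has rank two and makes all three inequalities tight. Thus a gap forces subcase 3.2.

## III. SIZE OF THE DUALITY GAP

Let $\mathbf A_l=\mathbf R_l-\delta_l\mathbf I$, and define

$$\mathcal K=\{\mathbf x:\mathbf x^\dagger\mathbf A_t\mathbf x\ge0,\ \mathbf x^\dagger\mathbf A_s\mathbf x\ge0\},\qquad s(\mathbf x)=|\mathbf c_0^\dagger\mathbf x|^2-\delta_\epsilon\|\mathbf x\|^2.$$

Let $\mathbf c_\star$ maximize $|\mathbf c_0^\dagger\mathbf c|^2$ over the unit vectors of $\mathcal K$, and call the maximum $\delta_\star$. Strict feasibility implies $\delta_\star>\delta_\epsilon$. If $\mathbf c_0$ meets the accuracy constraints, we take $\mathbf c_\star=\mathbf c_0$ and $\delta_\star=1$.

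**Proposition I** ([3, Theorem 2.1]): Let $\mathbf X\succeq\mathbf 0$ have rank $r$, and let $\mathbf A_t,\mathbf A_s$ be Hermitian. One can compute a decomposition $\mathbf X=\sum_{i=1}^r\mathbf x_i\mathbf x_i^\dagger$ with $\mathbf x_i^\dagger\mathbf A_l\mathbf x_i=\operatorname{tr}(\mathbf X\mathbf A_l)/r$ for all $i$ and $l$.

After normalization, every density matrix that meets the accuracy constraints therefore has the form

$$\mathbf C=\sum_ip_i\mathbf x_i\mathbf x_i^\dagger,\qquad \mathbf x_i\in\mathcal K,\quad\|\mathbf x_i\|=1,\quad p_i>0,\quad\sum_ip_i=1.\tag{2}$$

In particular, $\mathbf c_\star$ can be found by maximizing $\operatorname{tr}(\mathbf C\mathbf C_0)$ over these matrices and taking any component of (2).

Although $\mathcal K$ need not be convex, it contains a segment between any two of its points once their phases are suitably aligned.

*Lemma II:* If $\mathbf x,\mathbf x'\in\mathcal K$, there is an explicit phase $\phi$ such that $\mathbf x+\tau e^{j\phi}\mathbf x'\in\mathcal K$ for all $\tau\ge0$.

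*Proof:* See Appendix A.

---

**Algorithm 1: Rounding by Phase Alignment**

1. Find $\mathbf c_\star$. Solve REQP and decompose its solution as in (2).
2. If $s(\mathbf x_i)\ge0$, set $\mathbf w_i=\mathbf x_i$.
3. If $s(\mathbf x_i)<0$, apply Lemma II to $(\mathbf c_\star,\mathbf x_i)$ to obtain $\phi_i$. Find the positive root $\tau_i$ of the quadratic $s(\mathbf c_\star+\tau e^{j\phi_i}\mathbf x_i)$. Let $\mathbf w_i$ be $\mathbf c_\star+\tau_ie^{j\phi_i}\mathbf x_i$, normalized.
4. Return the code with the largest SINR among $\mathbf c_\star$ and the $\mathbf w_i$.

---

The algorithm needs at most two SDPs, their decompositions, and $O(N^3)$ further operations. For $\delta_\epsilon<\delta\le1$, define

$$\Gamma(\delta)=\left(1+\frac{2(1+b)}{a-b}\right)^2,\qquad a=\sqrt{\frac{\delta}{\delta_\epsilon}},\quad b=\sqrt{\frac{1-\delta}{1-\delta_\epsilon}}.\tag{3}$$

This function is decreasing, and $\Gamma(1)=(3-\epsilon)^2$.

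**Theorem I:** If $\mathbf R\succeq\mathbf 0$ and $\delta_\star>\delta_\epsilon$, Algorithm 1 returns a feasible code $\hat{\mathbf c}$ with

$$v(\text{REQP})\le\Gamma(\delta_\star)\,\hat{\mathbf c}^\dagger\mathbf R\hat{\mathbf c}.$$

In particular, if $\mathbf c_0$ meets the accuracy constraints, then $v(\text{REQP})\le(3-\epsilon)^2v(\text{QP})$.

*Proof:* See Appendix B.

**Theorem II:** Fix $N\ge4$, $M\ge2$, any $f_t,f_s$, a reference code with at least two nonzero entries, and $0<\delta_\epsilon<\delta\le1$. Consider the STAP instances in which some unit code with $|\mathbf c_0^\dagger\mathbf c|^2\ge\delta$ meets both accuracy constraints strictly. Over these instances,

$$\sup\frac{v(\text{REQP})}{v(\text{QP})}=\Gamma(\delta).$$

*Proof:* See Appendix C.

Hence no algorithm, whatever its running time, can guarantee a larger fraction of the relaxed value on this class. With a feasible reference code, the worst-case loss is $20\log_{10}(3-\epsilon)$ dB. It increases to $9.54$ dB as the similarity region shrinks.

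For subcase 3.2, the *randomized procedure* of [1] selects the best of $H$ feasible codes at which all inequalities are tight. The *deterministic procedure* returns a component of (2) that meets the similarity constraint. Neither has a finite ratio.

**Proposition II:** Fix $N,M,f_t,f_s,\mathbf c_0$ as in Theorem II, $0<\epsilon<1$, and $\gamma>0$. For each of the two procedures, there is a STAP instance with a gap, and with $\mathbf c_0$ strictly feasible, on which every possible output has objective value below $\gamma\,v(\text{QP})$. The instance does not depend on $H$.

*Proof:* See Appendix D.

Theorem I does not extend to three general accuracy constraints. Take $N=2$, $\mathbf c_0=[1,0]^T$, and $\mathbf R=\operatorname{diag}(\kappa,1)$, and impose

$$\Re\big(e^{j2\pi k/3}c(0)^*c(1)\big)\ge0,\qquad k=0,1,2.$$

On the unit sphere, each of these is a lower bound on a positive definite form. Together they force $c(0)^*c(1)=0$, so only the phase rotations of $\mathbf c_0$ are feasible. The relaxation admits $\operatorname{diag}(\delta_\epsilon,1-\delta_\epsilon)$. The ratio is thus at least $(1-\delta_\epsilon)/\kappa$, which is unbounded as $\kappa\downarrow0$.

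## IV. OCCURRENCE OF THE DUALITY GAP

As in [1, Sec. IV-C], draw $(\delta_t,\delta_s,\delta_\epsilon)$ uniformly from the box

$$[\lambda_{\min}(\mathbf R_t),\lambda_{\max}(\mathbf R_t)]\times[\lambda_{\min}(\mathbf R_s),\lambda_{\max}(\mathbf R_s)]\times[0,1].\tag{4}$$

Let $P_{\rm gap}$ be the probability of a gap. Infeasible draws count as having no gap.

*Lemma III:* Suppose that $y_t,y_s,y_\epsilon>0$ and that

$$\mathbf Z=y_0\mathbf I-\mathbf R-y_t\mathbf R_t-y_s\mathbf R_s-y_\epsilon\mathbf C_0\succeq\mathbf 0\tag{5}$$

has a two-dimensional null space. Let $\mathcal E$ be the image of the density matrices supported on that space under

$$\mathbf C\mapsto\big(\operatorname{tr}(\mathbf C\mathbf R_t),\operatorname{tr}(\mathbf C\mathbf R_s),\operatorname{tr}(\mathbf C\mathbf C_0)\big).$$

Then $\mathcal E$ is a possibly degenerate ellipsoid, and every threshold triple in its interior has a gap. Different multipliers give ellipsoids with disjoint interiors.

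*Proof:* See Appendix E.

**Theorem III:** For $N\ge11$, $M\ge2$, any $f_t,f_s$, and any constant-modulus reference code, there is a disturbance covariance for which $P_{\rm gap}>1/3$.

*Proof:* See Appendix F.

This includes the configuration of [1], with $N=32$, $M=11$, and a generalized Barker code. Only the covariance is changed.

For an average-case comparison, we drop the link (1) between $\mathbf R$ and $\mathbf R_t$. The Gaussian unitary ensemble (GUE) is the law on Hermitian matrices with density proportional to $e^{-\operatorname{tr}\mathbf W^2/2}$.

**Theorem IV:** Let $\mathbf R,\mathbf R_t,\mathbf R_s$ be independent $N\times N$ GUE matrices, and let $\mathbf c_0$ be any deterministic unit vector. As $N\to\infty$,

$$E[P_{\rm gap}]=\frac{\pi}{192N}\,(1+o(1)).$$

*Proof:* See Appendix G.

Adding multiples of $\mathbf I$ to make these matrices positive definite does not change $P_{\rm gap}$. At $N=32$, the leading term is $0.051\%$. This is compatible with the frequency reported in [1], although the theorem makes no claim about the data used there.

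## V. CONCLUSION

We have shown that the worst-case ratio of the STAP relaxation is exactly $(3-\epsilon)^2$ for a feasible reference code, and is given by (3) for the more general classes of Theorem II. Phase alignment achieves this guarantee. The gap has probability of order $1/N$ for unstructured Gaussian data, but above $1/3$ for suitable STAP instances.

Our examples use unrestricted positive definite covariances. Whether a particular physical clutter model admits smaller constants remains open.

## APPENDIX

### A. Proofs of Lemmas I and II

The first entry of $\mathbf p_s$ is nonzero, while $\partial\mathbf p_s/\partial f_s$ is a nonzero vector whose first entry vanishes. Hence $[\mathbf V,\mathbf V_s]$ has rank $2N$. Complete it to an invertible matrix $\mathbf F$. Then $\mathbf M=(\mathbf F^{-1})^\dagger\operatorname{diag}(\mathbf R,\mathbf R_s,\mathbf I)\mathbf F^{-1}$ proves Lemma I.

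For Lemma II, choose $\phi$ with $\Re(e^{j\phi}\mathbf x^\dagger\mathbf A_t\mathbf x')=0$. Adding $\pi$ if necessary gives $\Re(e^{j\phi}\mathbf x^\dagger\mathbf A_s\mathbf x')\ge0$ as well. Evaluated at $\mathbf x+\tau e^{j\phi}\mathbf x'$, both forms are polynomials in $\tau$ with nonnegative coefficients. ∎

### B. Proof of Theorem I

Write $\Gamma=\Gamma(\delta_\star)>1$ and $\sigma=s(\mathbf c_\star)>0$. The quadratic in step 3 has a positive constant term and a negative leading coefficient, so it has exactly one positive root. The vector being normalized is nonzero, because $s$ has opposite signs at $\mathbf c_\star$ and $\mathbf x_i$. By Lemma II, all candidates are feasible.

Let $J=\hat{\mathbf c}^\dagger\mathbf R\hat{\mathbf c}$. We show that each component $\mathbf x=\mathbf x_i$ satisfies

$$\mathbf x^\dagger\mathbf R\mathbf x\le J\left[\Gamma-(\Gamma-1)\frac{s(\mathbf x)}{\sigma}\right].\tag{6}$$

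Since $\sum_ip_is(\mathbf x_i)\ge0$, averaging (6) proves the theorem.

If $s(\mathbf x)\ge0$, then $\mathbf x$ is a candidate and $s(\mathbf x)\le\sigma$, so (6) holds.

Suppose that $s(\mathbf x)<0$. Absorb the phase into $\mathbf x$ and write $\mathbf c_\star+\tau\mathbf x=\mu_1\mathbf w$, where $\mu_1>0$ and $\mathbf w$ is the candidate. The triangle inequality for $\|\mathbf R^{1/2}\cdot\|$ gives

$$\tau^2\mathbf x^\dagger\mathbf R\mathbf x\le J(\mu_1+1)^2.\tag{7}$$

Set $\mathbf z(\mu)=\mu\mathbf w-\mathbf c_\star$ and

$$h(\mu)=\Gamma\|\mathbf z(\mu)\|^2-(\Gamma-1)\frac{s(\mathbf z(\mu))}{\sigma}-(\mu+1)^2.$$

As $\mathbf z(\mu_1)=\tau\mathbf x$, (6) follows from (7) once $h(\mu_1)\ge0$.

Because $s(\mathbf w)=0$, the function $s(\mathbf z(\mu))$ is affine. It is positive at $0$ and negative at $\mu_1$, so it vanishes at some $\mu_0\in(0,\mu_1)$. Moreover, $h$ is a convex quadratic with $h(0)=0$. It therefore suffices to prove $h(\mu_0)\ge0$.

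Let $\rho=\|\mathbf z(\mu_0)\|$. Apply the triangle inequality to the components of $\mathbf c_\star=\mu_0\mathbf w-\mathbf z(\mu_0)$ parallel and orthogonal to $\mathbf c_0$. Since $s$ vanishes at both $\mathbf w$ and $\mathbf z(\mu_0)$,

$$\sqrt{\delta_\star}\le(\mu_0+\rho)\sqrt{\delta_\epsilon},\qquad(\mu_0-\rho)\sqrt{1-\delta_\epsilon}\le\sqrt{1-\delta_\star}.$$

In the notation of (3), these read $\mu_0+\rho\ge a$ and $\mu_0-\rho\le b$. Thus $\rho\ge(a-b)/2>0$, and

$$\frac{\mu_0+1}{\rho}\le1+\frac{1+b}{\rho}\le\sqrt\Gamma.$$

This is $h(\mu_0)\ge0$. ∎

### C. Proof of Theorem II

The upper bound follows from Theorem I and the monotonicity of $\Gamma$. For the lower bound, we build a two-dimensional example and embed it in the STAP model.

*1) The planar example.* Write $\delta_\epsilon=\cos^2\theta$ and $\delta=\cos^2\theta_1$, and choose $\psi$ so that $0\le\theta_1<\theta<\psi<\pi/2$. Let $\mathbf g(\omega)=[\cos\omega,\sin\omega]^T$. Expand $\mathbf x\in\mathbb C^2$ as $\alpha_1\mathbf g(\theta_1)+\alpha_2\mathbf g(\pi-\psi)$. For $\eta>0$ and real $\beta$, define Hermitian matrices by

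$$\begin{aligned}\mathbf x^\dagger\mathbf B_t\mathbf x&=\eta\,\Re(\alpha_1^*\alpha_2)+\Im(\alpha_1^*\alpha_2),\\ \mathbf x^\dagger\mathbf B_s\mathbf x&=\eta\,\Re(\alpha_1^*\alpha_2)-\Im(\alpha_1^*\alpha_2),\\ \mathbf B&=\mathbf g(\beta+\pi/2)\mathbf g(\beta+\pi/2)^\dagger+\eta\mathbf I.\end{aligned}$$

Let $\text{QP}_2$ have objective matrix $\mathbf B$, accuracy constraints $\mathbf x^\dagger\mathbf B_l\mathbf x\ge0$, reference code $\mathbf g(0)$, and similarity threshold $\delta_\epsilon$. Let $\text{REQP}_2$ be its relaxation. The codes $\mathbf g(\omega)$ with $\theta_1<\omega<\theta$ are strictly feasible.

The accuracy constraints say that $|\Im(\alpha_1^*\alpha_2)|\le\eta\,\Re(\alpha_1^*\alpha_2)$. As $\eta\downarrow0$, their unit solutions decrease to the phase rotations of $\mathbf g(\omega)$ with $\theta_1\le\omega\le\pi-\psi$. Similarity further restricts $\omega$ to $[\theta_1,\theta]$. By compactness,

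$$\lim_{\eta\downarrow0}v(\text{QP}_2)=\max_{\theta_1\le\omega\le\theta}\sin^2(\omega-\beta).\tag{8}$$

Both accuracy forms vanish at $\mathbf g(\theta_1)$ and at $\mathbf g(\pi-\psi)$. Mixing their projectors, with weight $p=(\delta-\delta_\epsilon)/(\delta-\cos^2\psi)$ on the latter, gives a feasible point of $\text{REQP}_2$. For every $\eta$, therefore,

$$v(\text{REQP}_2)\ge p\sin^2(\psi+\beta),\tag{9}$$

and the right side tends to $\sin^2(\theta+\beta)$ as $\psi\downarrow\theta$.

Take $\beta=(\theta+\theta_1)/2$. Letting $\eta\downarrow0$ and then $\psi\downarrow\theta$, the resulting lower bound on the ratio tends to

$$\frac{\sin^2((3\theta+\theta_1)/2)}{\sin^2((\theta-\theta_1)/2)}=\left(\frac{\sin(\theta+\theta_1)+\sin2\theta}{\sin(\theta-\theta_1)}\right)^2=\left(\frac{a+b+2}{a-b}\right)^2=\Gamma(\delta).$$

*2) The embedding.* Fix $\psi,\beta,\eta$. Choose two positions at which $\mathbf c_0$ is nonzero, and let $\mathbf e$ be the indicator vector of two other positions. The diagonal entries of $\mathbf D$ are distinct, so $\mathbf c_0,\mathbf D\mathbf c_0,\mathbf e,\mathbf D\mathbf e$ are independent. Orthonormalize $(\mathbf c_0,\mathbf e)$ to obtain an $N\times2$ isometry $\mathbf U$ with first column $\mathbf c_0$. Then $[\mathbf U,\mathbf D\mathbf U]$ has rank four.

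Choose $d>1$ with $\mathbf B_t+d\mathbf I\succ\mathbf 0$. Prescribing a Gram matrix as in Appendix A gives $\mathbf R\succ\mathbf 0$ with

$$\mathbf U^\dagger\mathbf R\mathbf U=\mathbf B,\qquad4\pi^2(\mathbf D\mathbf U)^\dagger\mathbf R(\mathbf D\mathbf U)=\mathbf B_t+d\mathbf I.$$

For $k=1,2,\dots$, put $\delta_t=d-1/k$ and

$$\mathbf R_s=\delta_s\mathbf I+\mathbf U(\mathbf B_s+\mathbf I/k)\mathbf U^\dagger-k(\mathbf I-\mathbf U\mathbf U^\dagger),$$

where $\delta_s>0$ is large enough that $\mathbf R_s\succ\mathbf 0$. By Lemma I, these data form a STAP instance.

We have $\mathbf U^\dagger\mathbf A_l\mathbf U=\mathbf B_l+\mathbf I/k$. Hence $\mathbf U$ maps feasible points of the planar problems to feasible points, and $\mathbf U\mathbf g(\theta_1)$ meets both accuracy constraints strictly.

Conversely, let the density matrix $\mathbf C_k$ meet the accuracy constraints of instance $k$. The spatial constraint gives

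$$k\operatorname{tr}\big(\mathbf C_k(\mathbf I-\mathbf U\mathbf U^\dagger)\big)\le\operatorname{tr}\big(\mathbf U^\dagger\mathbf C_k\mathbf U(\mathbf B_s+\mathbf I/k)\big)\le\|\mathbf B_s\|+1.$$

Since $\mathbf R_t$ does not depend on $k$, every limit point of $(\mathbf C_k)$ has the form

$$\mathbf U\mathbf X\mathbf U^\dagger,\qquad\mathbf X\text{ a density matrix},\quad\operatorname{tr}(\mathbf X\mathbf B_l)\ge0.\tag{10}$$

The objective, the similarity constraint, and the property of having rank one all pass to the limit. Thus $v(\text{QP})\to v(\text{QP}_2)$ and $v(\text{REQP})\to v(\text{REQP}_2)$, which completes the proof. ∎

### D. Proof of Proposition II

Use Appendix C with $\theta_1=0$, so that $\mathbf c_0$ is strictly feasible. The assumption $\epsilon<1$ means that $\theta<\pi/3$.

*Randomized procedure.* Take $\beta=\theta$. Since $\sin^22\theta>\sin^2\theta$, (8) and (9) give a gap for $\psi$ close to $\theta$, small $\eta$, and large $k$. Every output makes the similarity constraint tight. As $k\to\infty$ and then $\eta\downarrow0$, feasible codes with this property can accumulate only at phase rotations of $\mathbf U\mathbf g(\theta)$. Their largest objective value therefore tends to zero, whereas $v(\text{QP})\ge\mathbf c_0^\dagger\mathbf R\mathbf c_0\ge\sin^2\theta$.

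*Deterministic procedure.* Take $0<\beta<\theta/2$. Since $\sin^2(\theta+\beta)>\sin^2(\theta-\beta)$, the planar problem has a gap for $\psi$ close to $\theta$ and small $\eta$. So do the embedded problems for large $k$.

Pass to a subsequence on which the two weights and the two components of (2) converge. By (10), the limit is a decomposition of an optimal solution $\mathbf X$ of $\text{REQP}_2$, and both components meet the planar accuracy constraints. Because of the gap, $\mathbf X$ has rank two and $\operatorname{tr}(\mathbf X\mathbf B_l)=0$. Both weights are thus positive, and both components satisfy $\alpha_1^*\alpha_2=0$.

Up to phase, the only such unit vector that meets the similarity constraint is $\mathbf g(0)$. Hence the objective value of the output tends to $\sin^2\beta+\eta$. As $\eta\downarrow0$, its ratio to the optimum tends to $\sin^2\beta/\sin^2(\theta-\beta)$, which is below $\gamma$ for small $\beta$. ∎

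### E. Proof of Lemma III

In an orthonormal basis of a plane, a density matrix has diagonal entries $p,1-p$ and an off-diagonal entry $\zeta$ with $|\zeta|^2\le p(1-p)$. In the coordinates $(p,\Re\zeta,\Im\zeta)$, this is a ball of volume $\pi/6$. The set $\mathcal E$ is its affine image, and the map is injective if $\mathcal E$ has an interior.

For $\mathbf C$ feasible for REQP, (5) gives

$$\operatorname{tr}(\mathbf C\mathbf R)\le y_0-y_t\delta_t-y_s\delta_s-y_\epsilon\delta_\epsilon.$$

Equality holds exactly when $\mathbf Z\mathbf C=\mathbf 0$ and all inequalities are tight. For an interior point of $\mathcal E$, the optimal solution is therefore unique and has rank two. REQP also remains feasible when all thresholds are raised slightly, so some component of (2) is strictly feasible for QP. Hence there is a gap.

The unique solution determines the null space of $\mathbf Z$. On that space, the compressions of $\mathbf I,\mathbf R_t,\mathbf R_s,\mathbf C_0$ are independent, so they determine the multipliers. This proves disjointness. ∎

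### F. Proof of Theorem III

Let $m=(N-1)/2$, $t_n=(n-m)/m$, and

$$\varphi(x)=\frac1N\sum_{n=0}^{N-1}\frac1{1+x^2t_n^2}.$$

Clearly $\varphi(1)\ge1/2$. Comparing the unimodal summand with its integral gives $N\varphi(x)\le1+(N-1)\arctan(x)/x$. For $N\ge11$, it follows that $\varphi(2.75)\le0.445+0.555/N<1/2$. Fix $x\in[1,2.75]$ with $\varphi(x)=1/2$.

Put

$$\mathbf T=\operatorname{diag}(xt_n),\qquad\mathbf r=\sqrt2\,(\mathbf I+j\mathbf T)^{-1}\mathbf c_0,\qquad\mathbf r'=\mathbf T\mathbf r.$$

Constant modulus gives $\|\mathbf r\|^2=2\varphi(x)=1$ and $\|\mathbf r'\|^2=2(1-\varphi(x))=1$. The symmetry of the $t_n$ gives $\mathbf r^\dagger\mathbf r'=0$. Moreover,

$$\mathbf c_0=\frac{\mathbf r+j\mathbf r'}{\sqrt2},\qquad\mathbf q:=\frac{\mathbf D\mathbf r}{\|\mathbf D\mathbf r\|}=\frac{x\mathbf r+\mathbf r'}{\sqrt{1+x^2}}.$$

With $\eta=10^{-3}$ and $\ell=4\pi^2\|\mathbf D\mathbf r\|^2$, first take

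$$\mathbf R=\mathbf r\mathbf r^\dagger,\qquad\mathbf R_t=4\pi^2\mathbf D\mathbf R\mathbf D=\ell\,\mathbf q\mathbf q^\dagger,\qquad\mathbf R_s=\mathbf I+\mathbf r'\mathbf r'^\dagger-\eta(\mathbf q\mathbf q^\dagger+\mathbf C_0)\succ\mathbf 0.$$

For $(y_0,y_t,y_s,y_\epsilon)=(2,\eta/\ell,1,\eta)$, the matrix $\mathbf Z$ is the projector onto the orthogonal complement of $\operatorname{span}(\mathbf r,\mathbf r')$. Lemma III applies. With $p=\mathbf r^\dagger\mathbf C\mathbf r$ and $\zeta=\mathbf r^\dagger\mathbf C\mathbf r'$,

$$\mathbf r'^\dagger\mathbf C\mathbf r'=1-p,\qquad\mathbf q^\dagger\mathbf C\mathbf q=\frac{x^2p+1-p+2x\Re\zeta}{1+x^2},\qquad\operatorname{tr}(\mathbf C\mathbf C_0)=\frac12-\Im\zeta.$$

The terms containing $\eta$ only shear the ellipsoid, so its volume is $\ell(\pi/6)\,2x/(1+x^2)>0.336\,\ell$. The box (4) has volume at most $\ell(1+2\eta)$. Hence $P_{\rm gap}>0.335$.

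Now replace $\mathbf R$ by $\mathbf R+\kappa\mathbf I$, and update $\mathbf R_t$ by (1). Lemma I realizes these data for every $\kappa>0$. Fix an interior point of the ellipsoid. As functions of $\kappa$ at $0$, $v(\text{QP})$ is upper semicontinuous by compactness, and $v(\text{REQP})$ is lower semicontinuous by strict feasibility. The gap thus persists for small $\kappa$. The boxes converge, so Fatou's lemma gives $\liminf_{\kappa\downarrow0}P_{\rm gap}\ge0.335>1/3$. ∎

### G. Proof of Theorem IV

By unitary invariance, we may take $\mathbf c_0=\mathbf g/\|\mathbf g\|$, where $\mathbf g$ is an independent standard complex Gaussian vector. Let $\Omega$ be the volume of the set of threshold triples with a gap. We compute $E[\Omega]$ by counting zeros of a random field, in the spirit of the eigenvalue degeneracy counts of [12].

*1) Identifying the ellipsoids.* For $\mathbf y=(y_t,y_s)\in\mathbb R^2$, let $\mathbf A(\mathbf y)=\mathbf R+y_t\mathbf R_t+y_s\mathbf R_s$. Hermitian matrices with a repeated eigenvalue form a semialgebraic set of codimension three. Almost surely, then, $\mathbf A(\mathbf y)$ has simple spectrum for all $\mathbf y$.

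Let $\lambda(\mathbf y)$ be its largest eigenvalue, $\mathbf u(\mathbf y)$ a smooth unit eigenvector, and $\mathbf G(\mathbf y)$ the pseudoinverse of $\lambda\mathbf I-\mathbf A$. Given the matrices, $F(\mathbf y)=\mathbf u(\mathbf y)^\dagger\mathbf g$ is a smooth complex Gaussian field of unit variance. Almost surely its zeros are nondegenerate and avoid the coordinate axes [13, Ch. 6].

Suppose that there is a gap. SDP duality gives nonnegative multipliers $y_t,y_s,y_\epsilon$ satisfying (5), with $\mathbf Z$ of nullity at least two. Every null vector orthogonal to $\mathbf c_0$ is annihilated by $y_0\mathbf I-\mathbf A=\mathbf Z+y_\epsilon\mathbf C_0\succeq\mathbf 0$. Consequently $y_0=\lambda$, $F(\mathbf y)=0$, the nullity is exactly two, and $y_\epsilon>0$. Take a null vector $\mathbf x$ with $\mathbf c_0^\dagger\mathbf x\ne0$. Multiplying $\mathbf Z\mathbf x=\mathbf 0$ by $\mathbf c_0^\dagger\mathbf G$ gives $y_\epsilon=1/(\mathbf c_0^\dagger\mathbf G\mathbf c_0)$. By complementary slackness, the thresholds lie in the ellipsoid $\mathcal E(\mathbf y)$ of Lemma III.

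Conversely, at any zero of $F$ in the open positive quadrant, these choices of $y_0$ and $y_\epsilon$ give $\mathbf Z\succeq\mathbf 0$ by the Cauchy–Schwarz inequality. The null space has orthonormal basis $\mathbf u$ and $\mathbf w=\mathbf G\mathbf g/\|\mathbf G\mathbf g\|$. By Lemma III, $\Omega$ is the sum of the volumes of these ellipsoids.

Put $z_l=\mathbf u^\dagger\mathbf R_l\mathbf w$ and $\Delta=\Im(z_t^*z_s)$. In the coordinates of Appendix E, with $p=\mathbf w^\dagger\mathbf C\mathbf w$ and $\zeta=\mathbf w^\dagger\mathbf C\mathbf u$, the similarity is $p|\mathbf c_0^\dagger\mathbf w|^2$. Each accuracy value is $2\Re(z_l\zeta)$ plus an affine function of $p$. Therefore

$$\operatorname{vol}\mathcal E(\mathbf y)=\frac{2\pi}3\,\frac{(\mathbf g^\dagger\mathbf G\mathbf g)^2}{\|\mathbf g\|^2\|\mathbf G\mathbf g\|^2}\,|\Delta|.$$

*2) The expected volume.* Differentiating the eigenvalue equation shows that $\partial\mathbf u/\partial y_l$ equals $\mathbf G\mathbf R_l\mathbf u$ plus a multiple of $\mathbf u$. At a zero of $F$, we get $\partial F/\partial y_l=\|\mathbf G\mathbf g\|z_l$, so the absolute real Jacobian is $\|\mathbf G\mathbf g\|^2|\Delta|$.

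The weighted Kac–Rice formula [13, Theorems 6.2 and 6.4] states that the expected sum of a weight $f$ over the zeros is

$$\int E\big[f\,|\det F'|\ \big|\ F(\mathbf y)=0\big]\,p_{F(\mathbf y)}(0)\,d\mathbf y,$$

where $p_{F(\mathbf y)}$ is the density of $F(\mathbf y)$. It extends from bounded continuous weights $f(\mathbf y,\mathbf g)$ to nonnegative measurable ones, because both sides define measures. Here $p_{F(\mathbf y)}(0)=1/\pi$, so

$$E[\Omega]=\frac23\int_{\mathbb R_+^2}E\left[\frac{(\mathbf g^\dagger\mathbf G\mathbf g)^2}{\|\mathbf g\|^2}\Delta^2\ \Big|\ F(\mathbf y)=0\right]d\mathbf y.\tag{11}$$

Under the conditioning, $\mathbf g$ is standard Gaussian on $\mathbf u^\perp$.

Fix $\mathbf y$ and let $\nu=1+\|\mathbf y\|^2$. The matrix $\mathbf W=\mathbf A/\sqrt\nu$ is GUE. The two residuals $\mathbf R_l-y_l\mathbf W/\sqrt\nu$ are independent of $\mathbf W$. Their entrywise covariance matrix is $\mathbf I-\mathbf y\mathbf y^T/\nu$, which has determinant $1/\nu$. Since $\mathbf u^\dagger\mathbf W\mathbf w=0$, given $\mathbf W$ and $\mathbf g$ the pair $(z_t,z_s)$ is circular Gaussian with this covariance. Hence $E[\Delta^2\mid\mathbf W,\mathbf g]=1/(2\nu)$.

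Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $\mathbf W$, and set

$$S=\sum_{k\ge2}\frac1{\lambda_1-\lambda_k},\qquad T=\sum_{k\ge2}\frac1{(\lambda_1-\lambda_k)^2}.$$

The fourth moments of the uniform law on the unit sphere of $\mathbb C^{N-1}$ show that the mean of $(\mathbf g^\dagger\mathbf G\mathbf g)^2/\|\mathbf g\|^2$ over $\mathbf g$ is $(S^2+T)/(N\nu)$. As $\int_{\mathbb R_+^2}\nu^{-2}d\mathbf y=\pi/4$, (11) becomes the exact identity

$$E[\Omega]=\frac{\pi}{12N}\,E[S^2+T].\tag{12}$$

*3) Asymptotics.* We use two standard GUE facts [14]. First, $\lambda_1/\sqrt N\to2$ in every $L^p$ with $p<\infty$, and deviations of fixed size have exponentially small probability. Second, $N^{1/6}(\lambda_1-\lambda_2)$ converges in law to an almost surely positive variable.

Given $\lambda_2,\dots,\lambda_N$, the density of $\lambda_1$ on $(\lambda_2,\infty)$ is proportional to $q=e^{-\lambda_1^2/2}\prod_{k\ge2}(\lambda_1-\lambda_k)^2$. Differentiation in $\lambda_1$ gives $q'/q=2S-\lambda_1$ and $S'=-T$. For $1\le p<3$, the function $S^{p-1}q$ vanishes at both endpoints. Integration by parts yields, for the conditional expectations,

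$$2E[S^p]=E[\lambda_1S^{p-1}]+(p-1)E[S^{p-2}T].\tag{13}$$

Since $T\le S^2$, Hölder's inequality gives $E[S^p]\le(3-p)^{-p}E[|\lambda_1|^p]$. Averaging shows that this bound and (13) also hold unconditionally.

Taking $p=5/2$, we see that $S^2/N$, and hence $T/N$, is uniformly integrable. Furthermore,

$$\frac TN\le\frac{S/\sqrt N}{\sqrt N(\lambda_1-\lambda_2)}\longrightarrow0$$

in probability, so $E[T]=o(N)$. With $p=1$, (13) gives $E[S]=(1+o(1))\sqrt N$. With $p=2$, it gives

$$2E[S^2]=E[\lambda_1S]+E[T]=2\sqrt N\,E[S]+o(N)=2N+o(N).$$

By (12), $E[\Omega]\to\pi/12$.

Finally, $P_{\rm gap}=\Omega/L$, where $L\ge\Omega$ is the volume of (4). For each fixed $\eta>0$, we have $|L/(16N)-1|\le\eta$ outside an event of exponentially small probability. Since $E[L^2]=O(N^2)$, that event contributes $o(1/N)$ to both $E[\Omega]$ and $E[P_{\rm gap}]$. It follows that $N\,E[P_{\rm gap}]\to\pi/192$. ∎
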